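# A coherence-free proof of restricted isometry for second-order graph Volterra models with independent bipolar inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse higher-order interactions in a network can be recovered when the associated regression matrix has the restricted isometry property (RIP). For second-order autoregressive graph Volterra models (AGVMs) with independent, equiprobable ±1 inputs on $N$ nodes, Yang, Coutino, Leus and Giannakis proved that $\mathcal O(\delta^{-2}s^2\log N)$ samples give the RIP of order $s$ and tolerance $\delta$, with an explicit probability bound. This paper reproves their theorem, with the same constants and parameter range, by taking the expectation of one deterministic inequality. The proof calls only on the inequalities of Cauchy–Schwarz, Jensen and Markov. It needs no eigenvalue localization, no bound on the coherence, and no external concentration theorem. Under the same input assumptions, it also gives a sharper failure probability than the original proof.

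**Keywords:** Restricted isometry property, Volterra models, Bipolar inputs, Convexity

## 1 Introduction

In power grids, social networks and biological systems, the state of a node can depend on the joint state of several others. Volterra expansions describe such dependence through products of node signals. A second-order expansion already has quadratically many coefficients per node, so estimation from short records relies on sparsity. The restricted isometry property (RIP) is a standard condition under which sparse estimation succeeds [1].

Yang, Coutino, Leus and Giannakis [2] introduced autoregressive graph Volterra models (AGVMs) and gave four identifiability results. Three are deterministic statements under rank hypotheses, and are not treated here. The fourth is a finite-sample RIP guarantee for independent, equiprobable bipolar inputs. It has the longest proof, and we take it as the main theorem of that paper.

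Its proof follows the *coherence method*. Geršgorin's theorem reduces the RIP to a bound on every entry of the Gram matrix, Hoeffding's inequality controls each entry, and a union bound collects the estimates. This method was used earlier for Toeplitz matrices [3] and Volterra filters [4]. The closest precursor is the study of multilinear systems by Nazer and Nowak [5], which, as we recall it, applies the method to random sign inputs. For a different bipolar ensemble, Wadayama [6] replaces Geršgorin's theorem by a direct expansion, but still bounds the largest off-diagonal entry. The coherence method with this replacement is the simplest earlier route known to us.

A second line of work obtains sample sizes that are nearly linear in the sparsity for sampled bounded orthonormal systems. It uses chaining [7, 8] or entropic descent [9]; see [4] for near-linear bounds in polynomial regression. These results are asymptotically stronger than those of [2] and of the present paper, but their proofs are much longer.

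Our argument never examines the largest entry. The squared isometry error on a support is at most a *sum* of squared off-diagonal Gram entries, and convexity moves an exponential inside that sum. One expectation then proves the theorem. The individual tools are classical. The first step is the usual Frobenius bound on a quadratic form, and the last is Chernoff's method [10]. Jensen's inequality is a known device for controlling the largest few of many dependent squares, which we recall from the Gaussian noise analysis in [11]. Our contribution is to combine these steps for the Gram matrix, so that they yield the constants of [2] in a few lines.

*Paper outline.* Section 2 defines the regression matrix, and Sect. 3 states the guarantees. Section 4 compares the argument with the coherence method, and Sect. 5 concludes. All proofs are in the Appendix.

*Notation.* Vectors and matrices are set in bold, and index sets in calligraphic type. The number of nonzero entries of $\boldsymbol h$ is $\|\boldsymbol h\|_0$. Logarithms are natural, and $N,T,s$ are positive integers. A *fair sign* is a random variable uniform on $\{-1,1\}$.

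## 2 Preliminaries

Let $\boldsymbol x(t)\in\{-1,1\}^N$ hold the node signals at time $t=1,\dots,T$. Squares of bipolar signals are constant, so the second-order model uses the monomials

$$x_i\quad(1\le i\le N),\qquad x_ix_j\quad(1\le i<j\le N).$$

List them as $\phi_1,\dots,\phi_L$, where $L=N(N+1)/2\le N^2$. The normalized regression matrix, written $\tilde{\boldsymbol X}^\top$ in [2], is

$$\boldsymbol A\in\mathbb R^{T\times L},\qquad [\boldsymbol A]_{t,a}:=T^{-1/2}\phi_a(\boldsymbol x(t)).$$

As in [2, Theorem 4], the only assumption on the data is the following.

**A. 1** The $NT$ variables $x_i(t)$ are independent fair signs.

Put $\boldsymbol S:=T(\boldsymbol A^\top\boldsymbol A-\boldsymbol I)$. Since $\phi_a^2=1$, its entries are

$$S_{aa}=0,\qquad S_{ab}=\sum_{t=1}^T\phi_a(\boldsymbol x(t))\,\phi_b(\boldsymbol x(t))\quad(a\ne b).\tag{1}$$

**Definition 1** The restricted isometry constant of order $s$ of $\boldsymbol A$ is

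$$\delta_s:=\max_{\|\boldsymbol h\|_2=1,\ \|\boldsymbol h\|_0\le s}\big|\|\boldsymbol A\boldsymbol h\|_2^2-1\big|=\frac1T\max_{\|\boldsymbol h\|_2=1,\ \|\boldsymbol h\|_0\le s}|\boldsymbol h^\top\boldsymbol S\boldsymbol h|.\tag{2}$$

Thus $\delta_s\le\delta$ means that $(1-\delta)\|\boldsymbol h\|_2^2\le\|\boldsymbol A\boldsymbol h\|_2^2\le(1+\delta)\|\boldsymbol h\|_2^2$ for all $s$-sparse $\boldsymbol h$ simultaneously.

## 3 Restricted isometry of the AGVM regression matrix

The argument gives the following tail bound for every sample size.

**Theorem 1** *Under A. 1, for $1\le s\le L$ and $\delta>0$,*

$$\Pr(\delta_s>\delta)<2\Big(\frac Ls\Big)^2\exp\Big(-\frac{\delta^2T}{2s^2}\Big).\tag{3}$$

*Proof* Given in the Appendix. □

The proof in [2] reaches the same exponent with the prefactor $N^4$. For $s\ge2$ the prefactor in (3) is smaller, so the main theorem of [2] follows by substitution.

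**Theorem 2** ([2, Theorem 4]) *Assume A. 1, let $\delta,\gamma\in(0,1)$, and set $C=2$. If*

$$T\ge\frac{4C}{(1-\gamma)\delta^2}\,s^2\log N,\tag{4}$$

*then*

$$\Pr(\delta_s\le\delta)>1-\exp\Big(-\frac{\gamma\delta^2}{C}\cdot\frac{T}{s^2}\Big).$$

*Proof* Given in the Appendix. □

**Remark 1** The degrees of the monomials play no role in the proof of Theorem 1. Under A. 1, bound (3) holds with the same proof for any $L$ distinct multilinear monomials. It therefore covers bipolar models of every order, with or without the constant term.

## 4 Comparison with the coherence method

The proof in [2] invokes Geršgorin's theorem and divides the tolerance between diagonal and off-diagonal entries. It then splits the Gram matrix into three types of blocks, applies Hoeffding's inequality to each type, and counts their entries in a union bound. Even without this bookkeeping, the method needs three separate statements about the coherence $\mu:=\max_{a\ne b}|S_{ab}|/T$ and the entries that define it:

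- the reduction $\delta_s\le(s-1)\mu$, or $\delta_s\le s\mu$;
- a tail bound for each entry;
- a union bound over the entries.

Our proof replaces them by one inequality, valid for every realization of the data when $s\le L$ and $\lambda>0$:

$$\cosh\Big(\frac{\lambda T\delta_s}{s}\Big)\le\frac1{s^2}\sum_{a,b=1}^L\cosh(\lambda S_{ab}).$$

The right side has an explicit mean, so Markov's inequality applies directly.

The two approaches do share some ingredients. Both use that a product of two distinct monomials is a fair sign. Both rest on $\cosh\lambda\le e^{\lambda^2/2}$, which underlies Hoeffding's inequality for signs and is verified below. Summing over all pairs serves the purpose of the union bound.

However, Theorem 1 is not a coherence estimate in another form. It certifies the RIP at sample sizes where the coherence condition fails.

**Proposition 1** *Assume A. 1, and fix $\delta\in(0,1)$ and $c\in(4,8)$. Let $s=N$ and $T=\lceil c\,\delta^{-2}s^2\log N\rceil$. As $N\to\infty$, the right side of (3) tends to zero, whereas $\Pr\big((s-1)\mu>\delta\big)\to1$.*

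*Proof* Given in the Appendix. □

This proposition only compares the two elementary methods, and is not used in proving Theorems 1 and 2.

## 5 Conclusions

For independent, equiprobable bipolar inputs, the RIP guarantee of the second-order AGVM follows from one convexity inequality and its expectation. The proof retains the original constants, lowers the prefactor in the failure probability for $2\le s\le L$, and gives the same tail bound for multilinear models of any order. The sample size remains quadratic in $s$, so near-linear rates still call for methods such as those of [7–9].

## Appendix

**Proof of Theorem 1** Set $\lambda:=\delta/s$. Choose a maximizer $\boldsymbol h$ in (2), and a set $\mathcal I$ of exactly $s$ indices containing its support. Since $\sum_{a,b}h_a^2h_b^2=1$, the Cauchy–Schwarz inequality gives

$$(T\delta_s)^2=\Big(\sum_{a,b\in\mathcal I}h_ah_bS_{ab}\Big)^2\le\sum_{a,b\in\mathcal I}S_{ab}^2.$$

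Divide by $s^2$ and apply $u\mapsto\cosh(\lambda\sqrt u)=\sum_{k\ge0}\lambda^{2k}u^k/(2k)!$, which is increasing and convex on $[0,\infty)$. By Jensen's inequality,

$$\cosh\Big(\frac{\lambda T\delta_s}{s}\Big)\le\frac1{s^2}\sum_{a,b\in\mathcal I}\cosh(\lambda S_{ab})\le\frac1{s^2}\sum_{a,b=1}^L\cosh(\lambda S_{ab}).\tag{5}$$

For $a\ne b$, some variable occurs in exactly one of $\phi_a,\phi_b$, and flipping it negates $\phi_a\phi_b$. By (1) and A. 1, $S_{ab}$ is therefore a sum of $T$ independent fair signs. Hence

$$\mathbb E\cosh(\lambda S_{ab})=(\cosh\lambda)^T\le e^{\lambda^2T/2},\tag{6}$$

where $\cosh\lambda\le e^{\lambda^2/2}$ follows termwise from $(2k)!\ge2^kk!$. The upper bound in (6) also holds for $a=b$, because $S_{aa}=0$.

If $\delta_s>\delta$, the left side of (5) exceeds $\cosh(\lambda^2T)$. Markov's inequality now gives

$$\Pr(\delta_s>\delta)\le\frac{(L/s)^2\,e^{\lambda^2T/2}}{\cosh(\lambda^2T)}<2\Big(\frac Ls\Big)^2e^{-\lambda^2T/2}.\qquad\square$$

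**Proof of Theorem 2** Let $r:=\min(s,L)$, so that $\delta_s=\delta_r$. If $r=1$, then $\delta_s=0$ because $\boldsymbol S$ has zero diagonal. Otherwise $2(L/r)^2\le N^4$, and Theorem 1 at order $r\le s$ gives

$$\Pr(\delta_s>\delta)<N^4\exp\Big(-\frac{\delta^2T}{2s^2}\Big)\le\exp\Big(-\frac{\gamma\delta^2T}{2s^2}\Big).$$

The last step is (4), rewritten as $4\log N\le(1-\gamma)\delta^2T/(2s^2)$. □

**Proof of Proposition 1** Here $L/s=(N+1)/2$. The right side of (3) is thus at most $\frac12(N+1)^2N^{-c/2}$, which tends to zero since $c>4$.

For the coherence we use the second-moment method, as [6, Lemma 5] does for random codes. For each four-element set $\mathcal U\subseteq\{1,\dots,N\}$, the sum

$$R_{\mathcal U}:=\sum_{t=1}^T\prod_{i\in\mathcal U}x_i(t)$$

is an off-diagonal entry of $\boldsymbol S$. For $\mathcal U\ne\mathcal V$, the signs $\prod_{i\in\mathcal U}x_i(t)$ and $\prod_{i\in\mathcal V}x_i(t)$ have mean zero, and so does their product. They are therefore independent. By independence over time, the sums $R_{\mathcal U}$ are pairwise independent.

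We use the following classical estimate [12, Ch. VII, Sect. 6]. If $R$ is a sum of $T$ independent fair signs, $z\to\infty$, and $z^3/\sqrt T\to0$, then

$$\Pr(R>z\sqrt T)\sim\frac{e^{-z^2/2}}{z\sqrt{2\pi}}.$$

The choice $z=\delta\sqrt T/(N-1)$ has $z^2=(c+o(1))\log N$ and meets these conditions. Let $Z$ count the sets $\mathcal U$ with $R_{\mathcal U}>\delta T/(N-1)$. Since $c<8$,

$$\mathbb EZ=\binom N4N^{-c/2+o(1)}\to\infty.$$

Pairwise independence gives $\operatorname{Var}Z\le\mathbb EZ$, so $\Pr(Z=0)\le1/\mathbb EZ\to0$ by Chebyshev's inequality. Finally, $Z>0$ implies $(s-1)\mu>\delta$. □

## Abbreviations

AGVM: Autoregressive graph Volterra model

RIP: Restricted isometry property

## References

1. E.J. Candès, The restricted isometry property and its implications for compressed sensing. C. R. Acad. Sci. Paris, Ser. I **346**(9–10), 589–592 (2008)
2. Q. Yang, M. Coutino, G. Leus, G.B. Giannakis, Autoregressive graph Volterra models and applications. EURASIP J. Adv. Signal Process. (2023). doi:10.1186/s13634-022-00960-6
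3. J. Haupt, W.U. Bajwa, G. Raz, R. Nowak, Toeplitz compressed sensing matrices with applications to sparse channel estimation. IEEE Trans. Inf. Theory **56**(11), 5862–5875 (2010)
4. V. Kekatos, G.B. Giannakis, Sparse Volterra and polynomial regression models: recoverability and estimation. IEEE Trans. Signal Process. **59**(12), 5907–5920 (2011)
5. B. Nazer, R.D. Nowak, Sparse interactions: identifying high-dimensional multilinear systems via compressed sensing, in *Proc. Allerton Conf. Commun. Control Comput.*, pp. 1589–1596 (2010)
6. T. Wadayama, On random construction of a bipolar sensing matrix with compact representation. arXiv:0908.0045 (2009)
7. M. Rudelson, R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements. Commun. Pure Appl. Math. **61**(8), 1025–1045 (2008)
8. I. Haviv, O. Regev, The restricted isometry property of subsampled Fourier matrices. arXiv:1507.01768 (2015)
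9. W. Burstein, A. Iosevich, B. Krause, Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568 (2026)
10. H. Chernoff, A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Ann. Math. Stat. **23**(4), 493–507 (1952)
11. P.C. Bellec, G. Lecué, A.B. Tsybakov, Slope meets Lasso: improved oracle bounds and optimality. Ann. Stat. **46**(6B), 3603–3642 (2018)
12. W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd edn. (Wiley, New York, 1968)
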